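# Learning Weights for Multi-Objective Optimization: Two Objectives versus Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to handle $d$ objectives is to solve $k$ weighted sums exactly, with weights learned from sample instances. The known worst-case sample bounds for this task grow with the instance size, and smoothed analysis has been used to control the growth. We ask whether the growth is real when performance is the Pareto volume. With two objectives it is not: the sample complexity is $\Theta(k/\varepsilon^2)$, and near-optimal weights can be learned with polynomially many solver calls. With three or more it is. We prove tight bounds of $\Theta(kd|S|\log|A|/\varepsilon^2)$ for Markov decision processes and $\Theta(kd\log^2 n/\varepsilon^2)$ for shortest paths, and a corresponding bound for linear programs. The dependence on size persists for every constant approximation ratio, and finding one weight of positive volume becomes NP-hard. Spanning trees are an exception: their sample complexity depends on the density of the graph but not on its size.

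## 1. Introduction

Planning, routing and design problems usually have several competing objectives. The weighted sum method picks nonnegative weights and hands

$$\max_x\ w_1c_1(x)+\dots+w_dc_d(x)$$

to a single-objective solver. Running it with $k$ weight vectors gives $k$ trade-offs. A standard score for the result is its Pareto volume, the volume of the region it dominates.

Chen, Yao & Yin (2025) posed the choice of weights as a statistical learning problem. Instances come from an unknown distribution, and a learner uses a sample to fix $k$ weights for future instances. For two objectives they show that $O(k\log t/\varepsilon^2)$ samples suffice when the solver's output is piecewise constant in the weight with $t$ pieces. For linear programs (LPs), $t$ can be exponential (Murty, 1980). Their worst-case bounds for LPs and Markov decision processes (MDPs) are linear in the number of variables or states. By perturbing the instances at random, they reduce these bounds to $\tilde O(k/\varepsilon^2)$.

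A large number of pieces limits this proof, but it does not show that learning is hard. We therefore ask: *do larger instances really need more samples?* We answer the question for exact solvers and the Pareto volume.

### 1.1. Main results

**With two objectives, size does not matter.** For every exact solver and every distribution, $O(k/\varepsilon^2)$ samples give uniform convergence, and this is optimal. For this metric, the result improves both the worst-case and the smoothed bounds of Chen et al. It also covers branch-and-bound run to optimality, a solver they ask about. Our learner attains approximation ratio $1$ in place of their $1-1/e$, and it does not enumerate pieces.

**With three objectives, it does.** A third objective lets an instance compare the optimal values of two bi-objective problems. We turn this into a general lower bound for all learners. For binary problems that allow a choice among subproblems, the quantity $k\log t$ becomes a lower bound once a third objective is added, at a polynomial cost in size. We obtain tight bounds for LPs, MDPs and shortest paths.

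**The computational threshold is the same.** For a single three-objective MDP, it is NP-hard to decide whether any weight has positive volume.

**Pieces do not always count.** On sparse graphs, spanning trees have size-independent sample complexity for every $d$, although their number of pieces is unbounded.

*Table 1. Worst-case sample complexity, with the factor $\varepsilon^{-2}$ omitted. The size parameters exceed an absolute constant, and $k$ is at most polynomial in them. In the last entry, $d$ is fixed and $k\le\mathrm{poly}(\Delta)$.*

| Problem | Piece counting, $d=2$ | This work, $d=2$ | This work, $d\ge3$ |
|---|---|---|---|
| MDPs | $O(k\lvert S\rvert\log\lvert A\rvert)$ | $\Theta(k)$ | $\Theta(kd\lvert S\rvert\log\lvert A\rvert)$ |
| LPs, $r$ equalities, $n\ge2r$ variables | $O(kr\log\frac nr)$ | $\Theta(k)$ | $\Theta(kdr\log\frac nr)$ |
| Acyclic shortest paths, $n$ vertices | $O(k\log^2n)$ | $\Theta(k)$ | $\Theta(kd\log^2n)$ |
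| Spanning trees, $n$ vertices, $\Delta n$ edges | $O(k\log(\Delta n))$ | $\Theta(k)$ | $\Theta(k\log\Delta)$ |

### 1.2. Organization

Section 2 fixes the model and Section 3 gives the general theorems. Sections 4 and 5 apply them to linear programming and to network problems, and Section 6 concludes. Appendices A, B and C contain related work, standard tools and the proofs.

## 2. Notations and Problem Formulation

**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbb I(\cdot)$ for an indicator, $e_i$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $\preceq$ for the coordinatewise order.

**Problem formulation.** An instance $I$ has a compact set $Y_I\subseteq[-1,1]^d$ of attainable objective vectors. All objectives are maximized, and the origin is the reference point. A *weight* is a vector $w\succeq0$ with $\langle w,\mathbf 1\rangle=1$. An *exact solver* is a measurable map with

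$$\mathcal A(w,I)\in\arg\max_{y\in Y_I}\langle w,y\rangle .$$

A *portfolio* $P$ is a set of at most $k$ weights. Its Pareto volume on $I$ is

$$u(P,I)=\int_{[0,1]^d}\mathbb I\big(\exists\,w\in P:\ z\preceq\mathcal A(w,I)\big)\,dz .$$

For a distribution $\mathcal D$ over instances, let $U(P)=\mathbb E_{I\sim\mathcal D}[u(P,I)]$ and $\mathrm{OPT}=\sup_PU(P)$.

**Definition 2.1 (Uniform convergence).** We say that $m$ samples give *$(\varepsilon,\delta)$-uniform convergence* if, for every $\mathcal D$, with probability at least $1-\delta$, the sample mean of $u(P,\cdot)$ is within $\varepsilon$ of $U(P)$ for all $P$.

**Definition 2.2 (PAC-learning).** A learner *$(\alpha,\varepsilon,\delta)$-PAC-learns* if, for every $\mathcal D$, its output satisfies $U(P)\ge\alpha\,\mathrm{OPT}-\varepsilon$ with probability at least $1-\delta$. We write $m^*(\varepsilon)$ for the least number of samples with which some learner $(1,\varepsilon,1/10)$-PAC-learns.

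Throughout, $\varepsilon\le1/64$. Our upper bounds on $m^*$ come from uniform convergence, and our lower bounds apply to all learners. Each tight bound therefore holds in both senses.

The two-objective results and the sample lower bounds allow arbitrary tie-breaking. Upper bounds for $d\ge3$ refer to the solver that returns the lexicographically largest optimal vector. Some rule is needed there, since a solver could otherwise behave arbitrarily along a segment of tied weights.

## 3. General Framework for Sample Complexity

### 3.1. Two objectives

Identify the weight $(1-\rho,\rho)$ with $\rho\in[0,1]$. Instead of following the solver through its pieces, we fix a point $z$ and ask which weights dominate it.

**Lemma 3.1.** *The first coordinate of $\mathcal A(\rho,I)$ is nonincreasing in $\rho$, and the second is nondecreasing. Hence $J(I,z)=\{\rho:z\preceq\mathcal A(\rho,I)\}$ is an interval.*

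So $U(P)$ is the probability that $P$ hits a random interval, however many pieces the instances have.

**Theorem 3.2.** *Let $d=2$. For every exact solver, $O((k+\log\delta^{-1})/\varepsilon^2)$ samples give $(\varepsilon,\delta)$-uniform convergence. Conversely, $m^*(\varepsilon)=\Omega(k/\varepsilon^2)$ already for instances in which $\operatorname{conv}Y_I$ is a triangle.*

The same view gives an efficient learner. It draws one point $z$ per instance, finds $J(I,z)$ by bisection, and hits as many of these intervals as possible.

**Theorem 3.3.** *Let $d=2$, and suppose that each $\operatorname{conv}Y_I$ is a polygon whose vertices have $L$-bit rational coordinates. One can $(1,\varepsilon,\delta)$-PAC-learn from $m=O((k+\log\delta^{-1})/\varepsilon^2)$ samples, with $O(L)$ solver calls per sample and $\mathrm{poly}(m,L)$ further time.*

For rational LPs, MDPs and bounded integer programs, $L$ is polynomial in the input length.

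### 3.2. Three or more objectives

For a compact set $F\subseteq\mathbb R^2$, let $h_F(\rho)=\max_{y\in F}(y_1+\rho y_2)$. The *win set* of a pair $(F,G)$ is

$$W(F,G)=\{\rho\ge0:h_F(\rho)>h_G(\rho)\}.$$

Both value functions are convex, but their difference can change sign very often.

**Definition 3.4 (Code).** Let $q\ge2$. A *$(q,D)$-code* is a family of pairs $(F_{\ell,a},G_{\ell,a})$, for $\ell\in[D]$ and $a\in[q]$, whose win sets $W_{\ell,a}$ lie in $[0,1]$ and satisfy:

1. for each $\ell$, the sets $W_{\ell,1},\dots,W_{\ell,q}$ are disjoint;
2. for each $\sigma\in[q]^D$, the set $\bigcap_\ell W_{\ell,\sigma_\ell}$ is nonempty.

A code stores $D$ symbols in one number $\rho$. The next construction lets the Pareto volume read them.

**Definition 3.5 (Lift).** Let $2\le i\le d-1$, $\theta\in[\frac12,1]$ and $0<\zeta\le\eta\le\frac13$. Apply a common translation and positive scaling to $F$ and $G$ so that both lie in $[-\eta,0]^2$. This preserves the win set. Put

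$$\iota(y)=y_1e_1+y_2e_i+(e_2+\dots+e_{d-1}).$$

A *lift* of $(F,G)$ is an instance for which $\operatorname{conv}Y_I$ is the convex hull of the three *branches*

$$
\begin{aligned}
Y_{\rm L}&=\theta e_1+\iota(G),\\
Y_{\rm R}&=e_d+\iota(G)-\zeta\mathbf 1,\\
Y_{\rm M}&=\tfrac12(\theta e_1+e_d)+\iota(F)-2\zeta\mathbf 1 .
\end{aligned}
$$

The left and right branches have zero volume. The middle branch has volume about $\theta/4$ when $\eta$ is small. It is optimal only if $w_d/w_1$ is close to $\theta$ and $w_i/w_1$ lies in the win set. We use $k$ values of $\theta$ to give each weight its own task. Each weight must then store $D$ unknown symbols in each of its $d-2$ remaining ratios.

**Theorem 3.6.** *Let $d\ge3$. Suppose that a problem contains lifts of the pairs of a $(q,D)$-code for all $i,\theta,\eta,\zeta$. Then, for every exact solver:*

*(a) $m^*(\varepsilon)=\Omega\big(k(d-2)D/\varepsilon^2\big)$.*

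*(b) If $q\ge20/\alpha$, then $(\alpha,\alpha/10,1/10)$-PAC-learning needs more than $k(d-2)D/q$ samples.*

A lift is a choice among three subproblems with affinely transformed objectives. Larger choices turn pieces into codes.

**Theorem 3.7.** *Let $X\subseteq\{0,1\}^n$, and suppose that $\rho\mapsto\max_{x\in X}\langle c_1+\rho c_2,x\rangle$ has $t$ linear pieces. For every $q\ge2$ there is a $(q,\lfloor\frac12\log_qt\rfloor)$-code in which each set is a union of at most $qn+1$ affine images of $X$.*

For upper bounds we use a standard counting argument. A *sign test* returns the sign, in $\{-,0,+\}$, of a linear form in $w$.

**Lemma 3.8.** *Suppose that an algorithm's output on each instance is determined by $R$ rounds of at most $H$ sign tests. The tests may depend on the instance and on earlier rounds. Then, for any metric $u$ of the $k$ outputs, the class $\{u(P,\cdot)\}_P$ has pseudo-dimension $O(kdR\log(2kRH))$.*

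## 4. Applications to Linear Programming

### 4.1. MDPs and general LPs

Fix any discount factor $\gamma\in(0,1)$. An MDP has states $S$, actions $A$ with $|A|\ge2$, a start state, and rewards in $\mathbb R^d$. The set $Y_I$ consists of the expected discounted reward vectors of its policies. An LP has a bounded feasible region given by at most $r$ equalities in at most $n$ nonnegative variables, where $n\ge2r$.

To build a code, consider two objectives, and let $V_s(\rho)$ be the optimal value from state $s$ under the reward $R_1+\rho R_2$. A pair of states $(s^+,s^-)$ *represents* a function $z$ if $V_{s^+}-V_{s^-}$ is a positive constant times $z$ on $[0,\infty)$.

**Lemma 4.1.** *Suppose that a pair of states represents $z$. If $\phi:\mathbb R\to\mathbb R$ is continuous and piecewise linear with at most $|A|$ pieces, then two additional states represent $\phi\circ z$.*

Iterating the tent map extracts about $\log_2|A|$ bits of $\rho$ per pair of states.

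**Theorem 4.2.** *Let $d\ge3$. Put $\Lambda=|S|\log|A|$ for MDPs and $\Lambda=r\log(n/r)$ for LPs, with $|S|$ and $r$ larger than an absolute constant. Then*

$$\Omega\!\left(\frac{kd\Lambda}{\varepsilon^2}\right)\le m^*(\varepsilon)\le O\!\left(\frac{kd(\Lambda+\log k)}{\varepsilon^2}\right).$$

*For each fixed $\alpha>0$ and sufficiently large $|S|$ or $r$, $(\alpha,\alpha/10,1/10)$-PAC-learning needs $\Omega_\alpha(kd\Lambda)$ samples.*

### 4.2. Empirical risk minimization

Theorem 3.3 has no counterpart for three objectives, even when the distribution is a known point mass.

**Theorem 4.3.** *Fix a rational $\gamma$ and an exact solver that returns deterministic policies. Given an MDP $I$ with three objectives and two actions, it is NP-hard to distinguish between these cases:*

- *some weight $w$ has $u(\{w\},I)\ge1/5$;*
- *every portfolio $P$ has $u(P,I)=0$.*

*Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm maximizes the empirical volume within any positive ratio, even for $k=m=1$.*

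## 5. Applications to Network Optimization

### 5.1. Shortest paths

An instance is a simple acyclic digraph on at most $n$ vertices, with a source, a sink and a vector on each edge. The objective vector of a path is the sum of its edge vectors. In an acyclic graph, maximization and minimization differ only by a sign.

**Theorem 5.1.** *For $d\ge3$ and sufficiently large $n$,*

$$\Omega\!\left(\frac{kd\log^2n}{\varepsilon^2}\right)\le m^*(\varepsilon)\le O\!\left(\frac{kd\log n\,\log(kn)}{\varepsilon^2}\right).$$

The lower bound applies Theorem 3.7 to Carstensen's graphs. The upper bound applies Lemma 3.8 to repeated squaring.

### 5.2. Spanning trees

An instance is a connected multigraph with any number $n\ge2$ of vertices and at most $\Delta n$ edges, where $\Delta\ge6$. Each edge $e$ has a vector $c_e\in[-1,1]^d$. The objective vector of a spanning tree is the average of $c_e$ over its $n-1$ edges.

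The number of pieces is unbounded even for a path with doubled edges, since each pair can switch at a different weight. The next bound nevertheless does not involve $n$.

**Theorem 5.2.** *For $d\ge3$,*

$$\Omega\!\left(\frac{kd\log\Delta}{\varepsilon^2}\right)\le m^*(\varepsilon)\le O\!\left(\frac{kd^2\log(kd\Delta)}{\varepsilon^2}\right).$$

The reason is that almost every edge of the optimal tree can be recognized from a bounded neighborhood. A bounded number of such neighborhoods then approximates the output for all weights at once.

## 6. Conclusion

For exact solvers and the Pareto volume, smoothing is unnecessary with two objectives. With three, some restriction on the instances is necessary to avoid sample complexity linear in the size of an LP or MDP. Our hard instances have very small optimality gaps, so they do not contradict the smoothed bound that Chen et al. conjecture for general $d$.

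Three questions remain. First, is the dependence on $d$ for spanning trees linear? Second, which other problems share their independence of size? Third, can another scalarization give size-independent bounds for integer programs with three objectives?

## References

Aneja, Y. P. and Nair, K. P. K. Bicriteria transportation problem. *Management Science*, 1979.

Balcan, M.-F., Sandholm, T., and Vitercik, E. Refined bounds for algorithm configuration: The knife-edge of dual class approximability. *ICML*, 2020.

Balcan, M.-F., Sandholm, T., and Vitercik, E. Generalization in portfolio-based algorithm selection. *AAAI*, 2021.

Bartlett, P. L., Maiorov, V., and Meir, R. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

Bringmann, K., Friedrich, T., and Klitzke, P. Two-dimensional subset selection for hypervolume and epsilon-indicator. *GECCO*, 2014.

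Bringmann, K., Cabello, S., and Emmerich, M. Maximum volume subset selection for anchored boxes. *SoCG*, 2017.

Carstensen, P. J. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

Chazelle, B., Rubinfeld, R., and Trevisan, L. Approximating the minimum spanning tree weight in sublinear time. *SIAM Journal on Computing*, 2005.

Chen, Z., Yao, H., and Yin, X. Learning configurations for data-driven multi-objective optimization. *ICML*, 2025.

Chrobak, M., Golin, M., Lam, T.-W., and Nogneng, D. Scheduling with gaps: New models and algorithms. *Journal of Scheduling*, 2021.

Gajjar, K. and Radhakrishnan, J. Parametric shortest paths in planar graphs. *FOCS*, 2019.

Gupta, R. and Roughgarden, T. A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing*, 2017.

Gusfield, D. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, UC Berkeley, 1980.

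Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

Mulmuley, K. and Shah, P. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 2001.

Murty, K. G. Computational complexity of parametric linear programming. *Mathematical Programming*, 1980.

Nguyen, A. T. and Nguyen, V. A. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343, 2026.

Shaji, T., Sobhanan, A., and Charkhgard, H. Learning to accelerate the weighted sum method for multi-objective combinatorial optimization. arXiv:2612.42538, 2026.

Sharma, D. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

Telgarsky, M. Benefits of depth in neural networks. *COLT*, 2016.

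Tian, L. and Royset, J. O. Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv preprint, 2025.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Wainwright, M. J. *High-Dimensional Statistics*. Cambridge University Press, 2019.

Zhang, L., Naitzat, G., and Lim, L.-H. Tropical geometry of deep neural networks. *ICML*, 2018.

## A. Related Work

**Data-driven algorithm design.** The statistical model is due to Gupta & Roughgarden (2017), and Balcan et al. (2021) treat portfolios. The closest work is Chen et al. (2025). Their sample bounds cover arbitrary metrics and inexact algorithms, while our two-objective theorem uses both exactness and the form of the Pareto volume. The upper bound in Theorem 4.2 follows their hyperplane counting.

Nguyen & Nguyen (2026) prove pseudo-dimension bounds for general piecewise polynomial tuning problems. Sharma (2026) proves hardness of empirical tuning for cutting planes, clustering and the Lasso. Several of those reductions store an assignment in one scalar, as ours does. We know of no earlier sample lower bound for learning weighted sums under the Pareto volume.

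**Two objectives versus three.** The monotonicity in Lemma 3.1 is classical and underlies dichotomic search (Aneja & Nair, 1979). Selecting $k$ of a given set of points to maximize the volume is polynomial in two dimensions and NP-hard in three (Bringmann et al., 2014; 2017). That problem has one explicit instance and no shared weights. Shaji et al. (2026) study learned, adaptive weight selection empirically.

An exact solver returns a subgradient of a convex value function. Tian & Royset (2025) show that uniform laws of large numbers can fail for subdifferentials of random convex functions of two variables. This is a qualitative relative of Theorem 3.6, which gives rates and applies to every learner.

**Techniques.** Bit extraction and counting by rounds come from neural network theory (Bartlett et al., 1998). So do the use of iterated tent maps (Telgarsky, 2016) and the layerwise representation by differences of convex functions (Zhang et al., 2018). Repeated squaring for parametric paths goes back to Gusfield (1980). Hitting the most intervals with $k$ points is a known dynamic program (see Chrobak et al., 2021). Theorem 5.2 combines the local exploration of Chazelle et al. (2005) with uniform approximation of dual functions (Balcan et al., 2020). The information-theoretic step is Assouad's method (see Tsybakov, 2009).

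## B. Preliminaries

**Fact B.1** (Haussler, 1995; Wainwright, 2019, Chapters 4–5). *Consider a class of $[0,1]$-valued functions, and let $N(\eta)$ bound its $\eta$-covering number in every empirical $L_2$ norm. Its Rademacher complexity on $m$ points is at most*

$$\mathcal R=O(m^{-1/2})\int_0^1\sqrt{\log N(\eta)}\,d\eta .$$

*Pseudo-dimension at most $p$ gives $\log N(\eta)=O(p\log(2/\eta))$, and hence $\mathcal R=O(\sqrt{p/m})$. For any bound $\mathcal R$ on the Rademacher complexity, with probability at least $1-\delta$ all sample means are within $O(\mathcal R+\sqrt{\log(2/\delta)/m})$ of their expectations.*

**Fact B.2** (Hyperplane arrangements). *Any $n\ge d$ linear forms on $\mathbb R^d$ have at most $(2en/d)^d$ joint sign vectors.*

**Fact B.3** (Carstensen, 1983; Mulmuley & Shah, 2001; see Gajjar & Radhakrishnan, 2019). *There are acyclic digraphs on $n$ vertices, with edge weights affine in $\rho$, whose optimal source-to-sink value has $n^{\Omega(\log n)}$ linear pieces.*

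**Fact B.4.** *Moving each output by at most $\eta$ in the maximum norm changes the Pareto volume by at most $d\eta$.*

To see this, note that if $z\succeq\eta\mathbf 1$ is dominated by one set of outputs, then $z-\eta\mathbf 1$ is dominated by the other. The remaining points of the cube have volume at most $d\eta$.

## C. Omitted Proofs

### C.1. Upper bounds in Section 3.1

*Proof of Lemma 3.1.* Let $\rho<\rho'$ and $v=\mathcal A(\rho',I)-\mathcal A(\rho,I)$. Optimality gives

$$(1-\rho)v_1+\rho v_2\le0\le(1-\rho')v_1+\rho'v_2 .$$

Multiplying the left expression by $\rho'$ and the right by $\rho$ gives $(\rho'-\rho)v_1\le0$. Multiplying instead by $1-\rho'$ and $1-\rho$ gives $(\rho'-\rho)v_2\ge0$. Thus $J(I,z)$ is the intersection of an initial and a final segment of $[0,1]$. ∎

*Proof of the upper bound in Theorem 3.2.* Consider the functions $g_P(J)=\mathbb I(P\cap J\ne\emptyset)$ on intervals. Any $m\ge k$ intervals cut the line into at most $2m+1$ parts of constant membership. They therefore admit at most

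$$\sum_{i\le k}\binom{2m+1}{i}\le\left(\frac{e(2m+1)}k\right)^k$$

labelings, so this class has VC-dimension $O(k)$.

We have $u(P,I)=\int g_P(J(I,z))\,dz$. For independent random signs $\sigma_i$, Fact B.1 gives

$$\mathbb E\sup_P\frac1m\sum_i\sigma_iu(P,I_i)\le\int\mathbb E\sup_P\frac1m\sum_i\sigma_ig_P(J(I_i,z))\,dz=O\big(\sqrt{k/m}\big).$$

The last part of Fact B.1 finishes the proof. The lower bound is proved at the end of Appendix C.2. ∎

*Proof of Theorem 3.3.* Let $M=\lceil8/\varepsilon\rceil$. For each sample $I_i$, draw $z_i$ uniformly from $\{1/M,\dots,1\}^2$ and put $J_i=J(I_i,z_i)$. The expectation of $g_P(J_i)$ is the expected volume after the outputs are rounded down to multiples of $1/M$. By Fact B.4, it is within $\varepsilon/4$ of $U(P)$.

By the VC bound, with probability at least $1-\delta$, the fraction of intervals hit is within $\varepsilon/2$ of $U(P)$ for all $P$. It therefore suffices to maximize this fraction.

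The solver's output is constant between values of $\rho$ at which two vertices tie. These values are rationals with denominators at most $Q=2^{O(L)}$. Each of the two monotone conditions defining $J_i$ switches at such a value, or at $0$ or $1$. Bisection to width below $1/(2Q^2)$, followed by continued fractions, identifies the switching point. One more call decides whether the condition holds there. This finds $J_i$ with $O(L)$ calls.

Only $O(m)$ candidate weights matter, namely the endpoints and one point between each consecutive pair. For $\rho_1<\dots<\rho_k$, the number of intervals hit is

$$\#\{i:\rho_1\in J_i\}+\sum_{l=2}^k\#\{i:\rho_l\in J_i,\ \rho_{l-1}\notin J_i\}.$$

Each term involves at most two consecutive weights, so dynamic programming finds the maximum. ∎

### C.2. Proof of Theorem 3.6

Fix $0<\tau\le1/(10d)$ and put $\eta=\tau/(10k)$. We use lifts with $\theta\in[1-\tau,1]$. A weight *passes* a lift if the middle branch contains an optimal point.

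**Lemma C.1.** *Consider a lift of a pair with win set $W\subseteq[0,1]$.*

1. *Points of $\operatorname{conv}Y_{\rm L}$ and $\operatorname{conv}Y_{\rm R}$ contribute no volume. Every nonempty finite subset of $\operatorname{conv}Y_{\rm M}$ has Pareto volume in $[(1-2d\tau)/4,\,1/4]$.*
2. *If $w$ passes, then $w_1>0$, $w_i/w_1\in W$ and $|w_d/w_1-\theta|\le4\eta$.*
3. *Let $w_1>0$, $w_d=\theta w_1$ and $\rho=w_i/w_1$. If $w_1(h_F(\rho)-h_G(\rho))>2\zeta$, then the middle branch is strictly best.*

*Proof.* On the left branch the last coordinate is zero, and on the right branch the first is negative. Let $y^\circ=(\frac12,1,\dots,1,\frac12)$. Since $\eta+2\zeta\le\tau/2$, every point of the middle branch lies between $(1-2\tau)y^\circ$ and $y^\circ$. This proves (1).

Let $f$ and $g$ be the maxima of $w_1y_1+w_iy_2$ over $F$ and over $G$. Up to a common additive term, the optimal values of the branches are

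$$v_{\rm L}=\theta w_1+g,\qquad v_{\rm R}=w_d+g-\zeta,\qquad v_{\rm M}=\tfrac12(\theta w_1+w_d)+f-2\zeta. \tag{C.1}$$

Statement (3) follows at once. If $w$ passes, then (C.1) gives

$$f-g\ge\tfrac12|\theta w_1-w_d|+\zeta>0. \tag{C.2}$$

If $w_1=0$, then $f>g$ would put all large $\rho$ in $W$, which is impossible. So $w_1>0$ and $w_i/w_1\in W\subseteq[0,1]$. Finally, $f-g\le\eta(w_1+w_i)\le2\eta w_1$, and (C.2) gives the last claim of (2). ∎

**The instances.** There are $k$ *groups*, and group $j\in[k]$ uses $\theta_j=1-j\tau/k$. Each group has $B=(d-2)D$ *questions* $b=(i,\ell)$, where $2\le i\le d-1$ and $\ell\in[D]$. For an *answer* $a\in[q]$, let $I_{j,b,a}$ be the lift of $(F_{\ell,a},G_{\ell,a})$ with parameters $i$ and $\theta_j$, and with $\zeta$ uniform in $(0,\zeta_0)$. For small enough $\zeta_0\le\eta$, three properties hold.

- **(P1)** A weight can pass instances of at most one group. In that group, it can pass at most one answer to each question.
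- **(P2)** For each group and each list of answers to its $B$ questions, some weight passes all the corresponding instances for every $\zeta$.
- **(P3)** For each fixed $P$, almost surely $u(P,I_{j,b,a})$ is zero if no weight of $P$ passes, and lies in $[(1-2d\tau)/4,1/4]$ otherwise.

Property (P1) follows from Lemma C.1(2), because the $\theta_j$ are $10\eta$ apart and the win sets of one question are disjoint.

For (P2), use the code to choose each $\rho_i$ in the $D$ prescribed win sets, and take $w$ proportional to $(1,\rho_2,\dots,\rho_{d-1},\theta_j)$. There are finitely many groups and answer lists, so one $\zeta_0$ makes Lemma C.1(3) apply to all these weights.

For (P3), the three values in (C.1) have different slopes in $\zeta$. They are therefore almost surely distinct for each weight of $P$. Any exact solver then returns a point in the convex hull of the best branch, and Lemma C.1(1) applies.

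Put $N=kB$. For a distribution on these instances, let $\pi(P)$ be the probability that some weight of $P$ passes.

**Part (a).** Take $\tau=\varepsilon/(2d)$ and $p=32\varepsilon\le\frac12$. Use only two answers, renamed $\pm1$. Draw a hidden vector $\sigma\in\{\pm1\}^{k\times B}$ uniformly. The distribution $\mathcal D_\sigma$ picks $(j,b)$ uniformly and outputs $I_{j,b,a}$, where $a=\sigma_{jb}$ with probability $(1+p)/2$. By (P2) and (P3),

$$\mathrm{OPT}\ge\frac{(1-\varepsilon)(1+p)}8\ge\frac18+\frac p8-\frac\varepsilon4. \tag{C.3}$$

Let $P$ be the learner's output. Let $n_j$ count its weights that can pass some instance of group $j$, so that $\sum_jn_j\le k$. If $n_j=1$, let $s_{jb}\in\{\pm1\}$ be the answer to question $b$ that this weight can pass, or $+1$ if there is none. If $n_j\ne1$, put $s_{jb}=0$.

Conditioned on group $j$, the probability of passing is at most

$$\frac{n_j}2+\frac p{2B}\sum_bs_{jb}\sigma_{jb}.$$

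For $n_j=1$ this follows from (P1). For $n_j=0$ and $n_j\ge2$ it is trivial. Hence

$$\pi(P)\le\frac12+\frac p2Z,\qquad Z=\frac1N\sum_{j,b}s_{jb}\sigma_{jb}\in[-1,1].$$

If two hidden vectors differ in one coordinate, the Kullback–Leibler divergence between their laws of one sample is at most $\frac pN\ln\frac{1+p}{1-p}\le3p^2/N$. Condition on all coordinates except $\sigma_{jb}$ and apply Pinsker's inequality to the $m$ samples. This gives

$$\mathbb E[s_{jb}\sigma_{jb}]\le\sqrt{3mp^2/(2N)}.$$

If $m\le N/(24p^2)$, then $\mathbb EZ\le\frac14$. Markov's inequality for $Z+1$ gives $\mathbb P[Z\le\frac12]\ge\frac16$. On this event $U(P)\le\frac18+\frac p{16}$, which is less than $\mathrm{OPT}-\varepsilon$ by (C.3). So for some fixed $\sigma$ the learner fails with probability at least $1/6$. Thus $m^*(\varepsilon)>N/(24p^2)$.

**Part (b).** Take $\tau=1/(10d)$ and draw $\sigma\in[q]^{k\times B}$ uniformly. Let $\mathcal D_\sigma$ output $I_{j,b,\sigma_{jb}}$ for a uniform $(j,b)$. Then $\mathrm{OPT}\ge1/5$.

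Suppose $m\le N/q$. The sample reveals at most $m$ coordinates of $\sigma$, and the others remain uniform given the sample. By (P1), the output $P$ can pass at most $N$ triples $(j,b,a)$. Therefore

$$\mathbb E\,\pi(P)\le\frac mN+\frac1q\le\frac2q.$$

With probability at least $1/2$ we have $\pi(P)\le4/q$. In that case $U(P)\le1/q\le\alpha/20$, which is less than $\alpha\,\mathrm{OPT}-\alpha/10$. ∎

*Proof of the lower bound in Theorem 3.2.* Take $\tau,\eta,\zeta$ as in part (a), and use the one-point branches

$$Y_{\rm L}=\{(\theta-\eta,0)\},\quad Y_{\rm R}=\{(-\eta,1)-\zeta\mathbf 1\},\quad Y_{\rm M}=\{(\tfrac\theta2,\tfrac12)-2\zeta\mathbf 1\}.$$

Lemma C.1(1) still holds, and (C.1) holds with $f=0$ and $g=-\eta w_1$. So passing requires $w_1>0$ and $|w_2/w_1-\theta|\le2\eta$. The weight with $w_2=\theta w_1$ passes for all small $\zeta$.

Use the $2k$ values $\theta=1-l\tau/(2k)$ for $l\in[2k]$, which are $5\eta$ apart. Pair them into $k$ groups, each with one question and two answers. Properties (P1)–(P3) hold with $B=1$, so the proof of part (a) applies. ∎

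### C.3. Remaining proofs in Section 3.2

*Proof of Theorem 3.7.* After an affine change of $\rho$, every piece has an interior point in $(0,\frac12)$. Fix one such point per piece. Perturb $c_1$ slightly so that the optimum at each chosen point is unique and is one of the former optima. Different pieces have different slopes. We thus obtain a set $X_0$ of $t$ distinct solutions, with each $x\in X_0$ uniquely optimal at some $\rho_x\in(0,\frac12)$.

Let $D=\lfloor\frac12\log_qt\rfloor$. Choose $\Xi\in\mathbb Z_q^{D\times n}$ and $\beta\in\mathbb Z_q^D$ uniformly. The vectors $\Xi x+\beta$ for $x\in X_0$ are uniform and pairwise independent, because two binary vectors differ by $\pm1$ in some coordinate. By Chebyshev's inequality, a given element of $\mathbb Z_q^D$ is missed with probability less than $q^D/t$. Since $q^{2D}\le t$, some $\Xi$ maps $X_0$ onto $\mathbb Z_q^D$. Regard its rows $\xi_1,\dots,\xi_D$ as vectors in $\{0,\dots,q-1\}^n$.

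For $\ell\in[D]$ and $v\in\{0,\dots,qn\}$, let $H_{\ell,v}$ be the image of $X$ under

$$x\mapsto\Big(\langle c_1,x\rangle+\mu\big(2v\langle\xi_\ell,x\rangle-v^2\big),\ \langle c_2,x\rangle\Big).$$

Take $\mu>0$ so small that each $x\in X_0$ stays optimal at $\rho_x$ in every copy. For fixed $\ell$, the unique best copy at $\rho_x$ is then $v=\langle\xi_\ell,x\rangle$.

Let $F_{\ell,a}$ be the union of the $H_{\ell,v}$ with $v\equiv a\pmod q$. Let $G_{\ell,a}$ be the union of the other $H_{\ell,v}$ and the point $(-3K/4,K)$. For large $K$, this point loses to every copy on $[0,\frac12]$ and beats every copy on $[1,\infty)$. So all win sets lie in $[0,1]$.

For fixed $\ell$ the win sets are disjoint, since at most one residue class can strictly beat all the others. Also $\rho_x\in W_{\ell,a}$ whenever $\langle\xi_\ell,x\rangle\equiv a$. Surjectivity of $\Xi$ on $X_0$ gives the second property of a code. ∎

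*Proof of Lemma 3.8.* Fix $m\ge d$ instances, and group the weights by their answers so far on all of them. By Fact B.2, a round splits each class into at most $(2emH/d)^d$ classes. Portfolios therefore produce at most $(2emH/d)^{kdR}$ vectors of metric values. If the instances are shattered, then $x=m/(kdR)$ satisfies $2^x\le2ekRHx$. Hence $x=O(\log(2kRH))$. ∎

### C.4. Proofs in Section 4

*Proof of Lemma 4.1.* Let $V_{s^+}-V_{s^-}=\lambda z$. Separating the upward and downward changes of slope gives $\phi=\phi^+-\phi^-$, where each $\phi^\pm$ is a maximum of at most $|A|$ affine functions. Choose $\mu>0$ with $\mu|a|\le\frac12$ for all their slopes $a$.

Add states $t^+$ and $t^-$. For each affine function $az+b$ in $\phi^\pm$, give $t^\pm$ an action with reward $(\gamma\lambda\mu b,0)$. The action moves to $s^+$ with probability $\frac12+\mu a$ and to $s^-$ otherwise. Duplicate actions if there are fewer than $|A|$. Bellman's equation gives

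$$V_{t^\pm}=\tfrac\gamma2(V_{s^+}+V_{s^-})+\gamma\lambda\mu\,\phi^\pm(z).$$

The difference is $\gamma\lambda\mu\,\phi(z)$. ∎

*Proof of Theorem 4.2.* The set $Y_I$ is the convex hull of at most $|A|^{|S|}$ points for an MDP, and of at most $\binom nr$ points for an LP. Comparing all pairs of these points determines the output. Lemma 3.8 with $R=1$ and Fact B.1 give the upper bound.

For the lower bound, let $q=2^c$ and let $T(z)=1-|2z-1|$ on $\mathbb R$. The iterate $T^j$ has $2^j$ pieces. The map $T^c$ sends each interval $(\frac{a-1}q,\frac aq)$ bijectively onto $(0,1)$, and points outside $(0,1)$ never enter it. Define

$$\psi_{\ell,a}(\rho)=\min\Big\{T^{c(\ell-1)}(\rho)-\tfrac{a-1}q,\ \tfrac aq-T^{c(\ell-1)}(\rho)\Big\}. \tag{C.4}$$

The sets $\{\psi_{\ell,a}>0\}$ lie in $(0,1)$ and are disjoint for fixed $\ell$. Taking successive preimages under $T^c$ shows that every sequence of answers occurs.

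Let $s^-$ be absorbing with reward zero, and let $s^+$ pay $(0,1)$ and move to $s^-$. This pair represents $\rho$. By Lemma 4.1, each further pair can apply $T$ up to $\lfloor\log_2|A|\rfloor$ times, and one last pair applies the minimum in (C.4). For $\ell\le D$, the function $\psi_{\ell,a}$ is thus represented with at most

$$2\left\lceil\frac{cD}{\lfloor\log_2|A|\rfloor}\right\rceil+4$$

states. Let $F_{\ell,a}$ and $G_{\ell,a}$ be the sets of reward vectors attainable from the two final states. These pairs form a $(q,D)$-code.

A lift consists of three copies of such an MDP and two new states that select a copy by binary decisions. The linear part of each branch map is applied to the rewards of the copy, and its constant part is paid on entry. Both are rescaled to undo the discounting. So MDPs with $|S|$ states contain the lifts of a code with $D=\Omega(|S|\log|A|/\log q)$.

Theorem 3.6 now gives both lower bounds. We use $q=2$ for the first, and the least power of two above $20/\alpha$ for the second.

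Finally, the occupancy-measure LP of an MDP has $|S|$ equalities, $|S||A|$ nonnegative variables and the same set $Y_I$. Taking $|S|=r$ and $|A|=\lfloor n/r\rfloor$ gives the bounds for LPs. ∎

*Proof of Theorem 4.3.* Take a CNF formula on $n$ variables, and associate variable $\ell$ with $z_\ell(\rho)=T^{\ell-1}(\rho)-\frac12$. By Lemma 4.1, these functions and $1-\rho$ can be represented with $O(n)$ states. Swapping the two states of a pair negates its function.

Suppose that $(s^+,s^-)$ and $(t^+,t^-)$ have value differences $x$ and $y$. Add a state that chooses between moving uniformly to $\{s^+,t^-\}$ and moving uniformly to $\{s^-,t^+\}$. Add a second state that moves uniformly to $\{s^-,t^-\}$. With zero rewards, the new pair has value difference $\frac\gamma2\max(x,y)$. Minima follow by negation.

We can therefore build a pair $(F,G)$ of polynomial size whose win set consists of those $\rho\in[0,1)$ at which every clause has a positive literal. Lift it with $d=3$, $\theta=1$, $\tau=1/30$ and $\eta=\tau/10$.

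A deterministic policy selects a single branch. By Lemma C.1, any weight with positive volume has $w_2/w_1$ in the win set. The signs of the $z_\ell(w_2/w_1)$ then give a satisfying assignment. In particular, every portfolio has volume zero if the formula is unsatisfiable.

Conversely, a satisfying assignment is the sign pattern of $(z_\ell)$ on a dyadic interval of length $2^{-n}$. At its midpoint $\rho$, every $|z_\ell|$ is at least $2^{-n-1}$. Each step above scales by a fixed rational constant, and the normalization in the lift needs only polynomially many bits. So $h_F(\rho)-h_G(\rho)\ge2^{-p}$ for a known $p$ that is polynomial in the formula length.

Set $\zeta=\min\{\eta,2^{-p}/7\}$. The weight proportional to $(1,\rho,1)$ has $w_1\ge1/3$, so its volume is at least $1/5$ by Lemma C.1. An approximation with any positive ratio would return a weight of positive volume, and hence a satisfying assignment. ∎

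### C.5. Proof of Theorem 5.1

Take the graph of Fact B.3 on $n_0$ vertices, and let $X$ be the set of edge indicator vectors of its source-to-sink paths. Theorem 3.7 gives a $(2,D)$-code with $D=\Omega(\log^2n_0)$.

A union of affine images of $X$ is realized by placing copies of the graph in parallel between a new source and a new sink. The linear part of each map gives the edge vectors, and the constant part goes on the entering edge. Every lift is therefore an acyclic graph with $O(n_0^3)$ vertices. Choose $n_0=\Theta(n^{1/3})$ and apply Theorem 3.6.

For the upper bound, order vectors first by $\langle w,\cdot\rangle$ and then lexicographically. This order is compatible with addition. In round $j$, compute for every pair of vertices the best vector of a path with at most $2^j$ edges, if such a path exists. It is the best of at most $n$ sums of vectors from the previous round, one for each midpoint. This takes $\lceil\log_2n\rceil$ rounds of at most $n^4$ sign tests. Lemma 3.8 and Fact B.1 finish the proof. ∎

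### C.6. Proof of Theorem 5.2

**Lower bound.** Let $q=2$ and $D=\lfloor\log_2(\Delta/3)\rfloor$. For $\ell\le D$, the function (C.4) has at most $2^D$ pieces. It is therefore $h_F-h_G$ for sets $F$ and $G$ of at most $2^D$ points each. This gives a code whose lifts are lists of at most $\Delta$ vectors.

Replace each edge of a path by parallel edges carrying such a list. The objective vectors of the spanning trees have the same convex hull as the list, so Theorem 3.6 applies.

**Upper bound.** We first approximate the solver.

**Lemma C.2.** *For each integer $s\ge2$ and each instance $I$, there is a function $\tilde{\mathcal A}_s(\cdot,I)$ such that*

$$\|\tilde{\mathcal A}_s(w,I)-\mathcal A(w,I)\|_\infty\le7/s\quad\text{for every }w.$$

*It is determined by one round of $H$ sign tests, where $\log H=O(s\log(s\Delta)+\log d)$.*

*Proof.* Order the edges by decreasing $\langle w,c_e\rangle$, then by decreasing lexicographic order of $c_e$, and then by index. Kruskal's algorithm in this order computes $\mathcal A(w,I)$. One sign test determines the relative order of two edges.

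Call a vertex *heavy* if its degree exceeds $s\Delta$. There are at most $2n/s$ heavy vertices. Call a vertex set *small* if it has at most $s$ vertices and none is heavy, and *large* otherwise. Let $E_w$ be the set of tree edges that, when added, join two components of which at least one is small.

*Few tree edges lie outside $E_w$.* In the binary tree of Kruskal's merges, the large components form an upward closed subtree. Its leaves are disjoint vertex sets, and each has more than $s$ vertices or contains a heavy vertex. So it has at most $3n/s$ leaves, and hence at most $3n/s$ nodes with two large children. It follows that

$$\Big\|\mathcal A(w,I)-\frac1{n-1}\sum_{e\in E_w}c_e\Big\|_\infty\le\frac6s. \tag{C.5}$$

*Membership in $E_w$ is local.* Consider the subgraph of edges that precede $e$. We have $e\in E_w$ exactly when the component of some endpoint of $e$ in this subgraph is small and excludes the other endpoint.

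To decide this, explore from each endpoint, and stop on reaching a heavy vertex or an $(s+1)$-th vertex. Only edges at vertices reachable through a path of at most $s$ non-heavy vertices can be inspected. These edges form a set that does not depend on $w$, of size at most

$$2\sum_{i=1}^s(s\Delta)^i\le(s\Delta)^{s+1}=:H_0 .$$

So $H_0$ fixed sign tests determine whether $e\in E_w$.

*A few edges suffice for all weights.* Apply Lemma 3.8 with $k=R=1$ and with edges in the role of instances. For each coordinate $i$, the class of functions $e\mapsto c_{e,i}\,\mathbb I(e\in E_w)$ has pseudo-dimension $O(d\log H_0)$.

Sample edges uniformly from the edge set $E$. By Fact B.1 and a union bound over the coordinates, there is a multiset $Q$ of $O(s^2\Delta^2d\log H_0)$ edges on which the average of every such function is within $1/(2s\Delta)$ of its average on $E$. Define

$$\tilde{\mathcal A}_s(w,I)=\frac{|E|}{(n-1)|Q|}\sum_{e\in Q}c_e\,\mathbb I(e\in E_w).$$

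Since $|E|/(n-1)\le2\Delta$, this adds at most $1/s$ to the error in (C.5). It is determined by $H=|Q|H_0$ sign tests. ∎

For $0<\eta\le1$, take $s=\lceil14d/\eta\rceil$. By Fact B.4, replacing $\mathcal A$ with $\tilde{\mathcal A}_s$ changes every $u(P,I)$ by at most $\eta/2$. By Lemma 3.8, the resulting class has pseudo-dimension $O\big(kd\,(s\log(s\Delta)+\log(kd))\big)$. Covering it at scale $\eta/2$ shows that the original class satisfies

$$\log N(\eta)=O\!\left(kd^2\log(kd\Delta)\cdot\frac{\log^2(2/\eta)}{\eta}\right).$$

The function $\eta^{-1/2}\log(2/\eta)$ is integrable on $(0,1]$. Fact B.1 therefore bounds the Rademacher complexity by $O\big(\sqrt{kd^2\log(kd\Delta)/m}\big)$, which proves the upper bound. ∎
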